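# Bandits with Hidden Anytime Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with anytime knapsacks (BwAK), a round is skipped whenever a pull could push the average cost above the budget. Since this rule guarantees feasibility by itself, we ask whether the agent behind it needs to observe costs at all. We show that it does not. Our algorithm, SOAK (Strategic Over-utilization for Anytime Knapsacks), observes only its rewards. It never sees a cost or a remaining budget, and it is not told which rounds were skipped. With $K$ arms, $d$ resources and a fixed budget rate, its regret against the linear relaxation is $\tilde O(K^{5/2}\sqrt T)$, with polylogarithmic dependence on $d$. It needs neither the horizon $T$ nor any gap assumption. We also prove a lower bound of $\Omega(K\sqrt T)$, whereas $\tilde O(\sqrt{KT})$ is attainable with observed costs. Hiding the costs therefore preserves the rate in $T$ and costs a polynomial factor in $K$. Under a total budget, the same feedback forces linear regret.

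## 1 Introduction

A multi-armed bandit agent learns which actions are valuable by trying them. In *Bandits with Knapsacks* (BwK), each action also consumes resources from a fixed total budget (Badanidiyuru et al., 2018). The best strategy is then typically a mixture of arms, with weights determined by their mean costs.

Elumar, Tekin and Yağan (2025) introduced *Bandits with Anytime Knapsacks* (BwAK), where the budget arrives at rate $c$ and may never be overdrawn. Both of their algorithms, SS-BwK and SUAK, skip a round if the largest possible cost would exceed the available budget. This rule is safe regardless of how the arms are chosen. In this paper, we separate the rule from the agent and ask: *can an agent behind the skip rule compete with the optimal mixture if it observes only its rewards?*

### 1.1 Limitations of the State-of-the-Art

The BwAK algorithms we know of rely on cost observations. SUAK uses them to compare each arm with $c$, to form an optimistic linear program (LP), and to steer the unused budget toward a target. Primal–dual methods use them to update resource prices.

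Without these observations, the unused budgets form a hidden state that is $d$-dimensional and unbounded. An infeasible mixture can look excellent for a long time because it is spending earlier savings. When its rewards fall, the agent cannot see which resource ran out, or whether any did.

### 1.2 On the Importance of Hidden Costs

The component that enforces a budget is often different from the one that chooses actions. A power controller may drop a sensor's task when the battery is low. A computing platform may throttle requests under several undisclosed quotas. An advertising platform may withhold an ad in order to pace spending. In each case the decision maker sees only that an attempt produced nothing.

### 1.3 Contributions

1. **SOAK Algorithm:** SOAK runs a mixture until its reward falls behind a chosen level, and learns from how long this takes. It is horizon-free and never estimates a cost.
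2. **Theoretical Analysis:** We prove regret $\tilde O(K^{5/2}c^{-3}\sqrt T)$ on every instance (Theorem 4.5). We prove that $\Omega(K\sqrt T)$ is unavoidable with $K/2+1$ resources, even if skips are visible (Theorem 4.6). Under a total budget, regret $\Omega(T)$ is unavoidable (Theorem 4.7).
3. **Technical Novelty:** The duration of a run defines a loss that is nonconvex and changes with the hidden state. We show that it still increases along rays leaving any sufficiently good mixture. We then give a Gaussian exponential-weights update that needs only this property.

Section 2 gives the model and related work. Section 3 presents SOAK, Section 4 gives the bounds, and Section 5 concludes. The lemmas and lower bounds are proved in the Appendix.

## 2 Problem Statement

There are $K$ arms, $d$ resources, and a budget rate $c\in(0,1)$. Each pull of arm $i$ draws a reward in $[0,1]$ and a cost vector in $[0,1]^d$ from a fixed joint distribution, independently of the past. The null arm $\bot$ has zero reward and zero cost. Let $\mu\in[0,1]^K$ be the vector of mean rewards, and let $\rho_j\in[0,1]^K$ be the vector of mean costs in resource $j$.

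The *slack* $L_j(t)$ is $ct$ minus the cost incurred in resource $j$ through round $t$. In round $t$ the agent requests an arm or $\bot$. The round is *skipped*, and $\bot$ is played instead, if
$$\min_j L_j(t-1)+c<1 .$$
For $d=1$, this is the rule of Elumar et al. (2025). It keeps every slack nonnegative.

The agent knows $K$, $c$ and $d$, and an upper bound on $d$ may be used in place of $d$. **It observes only the reward of each round.** Let $F(t)$ be its cumulative reward through round $t$.

**Linear Relaxation.** A *mixture* is a vector $x\in\mathbb R_+^K$ with $\sum_{i=1}^K x_i\le1$. For any $x\in\mathbb R^K$, we write $x_0=1-\sum_{i=1}^Kx_i$ for the weight of $\bot$. Define
$$r^*=\max\{\mu\cdot x:\ x\text{ is a mixture and }\rho_j\cdot x\le c\text{ for all }j\},\qquad R_T=Tr^*-\mathbb E F(T).$$
The expected pull frequencies of any policy are feasible for this LP, so $R_T\ge0$. We write $|\cdot|$ for the Euclidean norm, and $\tilde O$ hides powers of $\log(2KdT/c)$.

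### 2.1 Related Works

**Bandits with knapsacks:** Badanidiyuru et al. (2018) and Agrawal and Devanur (2014) obtain near-optimal worst-case regret under a total budget with observed costs.

**Anytime and replenishable knapsacks:** Elumar et al. (2025) obtain logarithmic instance-dependent regret for one resource when no mean cost equals $c$. Kumar and Kleinberg (2022) obtain logarithmic regret for several replenishable resources under separation assumptions. Bernasconi et al. (2024) obtain $\tilde O(\sqrt{KT})$ regret and constraint violation. As Elumar et al. explain, initial skips convert this into a guarantee under the hard constraint. Chen et al. (2026) likewise build a buffer by idling in online linear programming. All of these works observe consumption. We borrow the idea of idling to build a buffer.

**Partially observed resources:** Bensoussan et al. (2007) study inventory that is observed only when it reaches zero. Michelusi et al. (2012) study batteries with an imperfectly known charge. These are the closest feedback models we know of, but both are control problems with known statistics.

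**Optimization with hidden constraints or gradients:** Bei et al. (2015) study LPs with hidden constraints, given an oracle that names a violated constraint. Our agent has no such oracle. Our update builds on bandit convex optimization, particularly the kernel method of Bubeck et al. (2017) and the second-order methods of Lattimore and György (2023) and Fokkema et al. (2024). Gaussian sampling with one-point gradient and Hessian estimates comes from this line of work. Its guarantees require convex losses, so we give a different analysis.

| Work | Budget | Feedback | Regret for fixed $c$ |
|---|---|---|---|
| Elumar et al. (2025) | Anytime, $d=1$ | Rewards and costs | $O(K\log T)$, gap-dependent |
| Bernasconi et al. (2024), with initial skips | Anytime | Rewards and costs | $\tilde O(\sqrt{KT})$ |
| **This work** | Anytime | Rewards | $\tilde O(K^{5/2}\sqrt T)$ and $\Omega(K\sqrt T)$ |
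| **This work** | Total | Rewards | $\Omega(T)$ |

## 3 Algorithms for BwAK with Hidden Costs

### 3.1 The Naive Approach

One could play each candidate mixture for a block of rounds and pass the average reward to a stochastic optimizer. The difficulty is that these measurements are biased by the past. Playing a cheap arm for $m$ rounds can leave slack of order $m$. This slack then conceals overspending at rate $\varepsilon$ for order $m/\varepsilon$ rounds.

The agent can raise every slack by resting, but it knows no action that resets the slacks. SOAK therefore uses a measurement that is informative however large they are.

### 3.2 The SOAK Algorithm

SOAK requests $\bot$ in round 1. For $T=1,2,4,\dots$, *epoch $T$* consists of rounds $T+1,\dots,2T$. Let $C_0$ be a sufficiently large absolute constant. The parameters of epoch $T$ are
$$\Lambda=C_0\log\frac{2KdT}{c},\qquad N=\Big\lceil \frac{K^3\Lambda^8}{c^2}\Big\rceil,\qquad m=\Big\lceil\frac{4T}{N}\Big\rceil,\qquad \eta=\frac{c}{K\Lambda^3},$$
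$$H=\frac{2\sqrt{m\Lambda}}{\eta},\qquad \kappa=\frac{c}{20KT},\qquad \sigma=\frac1{\Lambda\sqrt K},\qquad \beta=\frac{2K\Lambda}{cN}.$$
For $x,z,w\in\mathbb R^K$, define a penalty and a score:
$$P(x)=2-\frac1\kappa\min_{0\le i\le K}x_i,$$
$$S(z,w)=(1+\sigma z\cdot w)\Big(|z|^2-K-\frac{z\cdot w}{\sigma}\Big)+|w|^2-\sigma z\cdot w .$$
If $P(x)\le1$, then $x$ is a mixture whose weights are all at least $\kappa$.

The algorithm has three layers. A *trial* measures how long a mixture sustains a reward level $v\in(0,1]$. A *search* adapts the mixture at a fixed level. An epoch tries decreasing levels.

> **Trial$(x,v)$**
> 1. Rest, by requesting $\bot$ for $\lceil H/(cv)\rceil$ rounds.
> 2. Request arms independently from $x$. Stop at the first $s$ such that $s=m$ or the total reward of these $s$ rounds is at most $vs-H$. Return $\tau=s$.
>
> **Search$(v)$**
>
> Set $Q_1(y)=|y|^2/2$. For steps $n=1,\dots,N$:
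> 1. Let $\bar x_n$ and $A_n$ be the minimizer and Hessian of $Q_n$. Write $w_n(y)=A_n^{1/2}(y-\bar x_n)$.
> 2. Draw $Z_n\sim\mathcal N(0,I_K)$ and set $X_n=\bar x_n+\sigma A_n^{-1/2}Z_n$.
> 3. If $P(X_n)\ge1$, set $\hat G_n=P(X_n)$ without playing. Otherwise run Trial$(X_n,v)$ and set $\hat G_n=\max\{P(X_n),1/\tau\}$.
> 4. Set $\hat\ell_n=\min\{\Lambda,\log(m\hat G_n)\}$ and
> $$Q_{n+1}(y)=Q_n(y)-\beta\hat\ell_nS(Z_n,w_n(y))+\frac{|y|^2}{2N}.$$
>
> **Epoch $T$**
> 1. Set $b=\max\{0,\,(F(T)-4\sqrt{T\Lambda}/c)/T\}$.
> 2. For $q=0,\dots,\lfloor\Lambda\rfloor$, run Search$(v_q)$ with $v_q=\min\{1,\,b+(4/5)^q\}$.
> 3. Interrupt any search after round $2T$. If all searches finish earlier, request $\bot$ until then.

Each $Q_n$ is quadratic. Since $0\le\hat\ell_n\le\Lambda$ and $2\beta\Lambda<1$,
$$A_{n+1}=A_n^{1/2}\big(I+2\beta\hat\ell_n(Z_nZ_n^\top-I)\big)A_n^{1/2}+I/N\ \succeq\ I/N. \tag{1}$$
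The algorithm is thus well defined. Each update uses a constant number of operations on $K\times K$ matrices.

## 4 Analysis of SOAK

A search can fall only a limited distance behind its level. The main task is to show that a search at an attainable level lasts for the rest of the epoch.

We call a quantity *polynomial* if it is bounded by a fixed polynomial in $K,d,T,1/c,\Lambda$. We choose $C_0$ so that each of the finitely many such bounds below is at most $e^{\Lambda/100}$, and so that $\Lambda$ exceeds every absolute constant required. Within a search, $\mathcal F_n$ denotes the full history before $Z_n$ is drawn, including the hidden costs.

### 4.1 Gap-Free Regret Bound

For the definitions and Lemmas 4.1–4.2, fix a search at level $v\in(0,1]$ and assume $\mu\ne0$.

**Definition 4.1 (Loss of a step).** Let $L_j$ be the slack of resource $j$ at the start of step $n$, plus $c\lceil H/(cv)\rceil$. This is the slack after the rest, and $L_j\ge H/v$. For $P(x)\le1$, put
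$$f_0(x)=\frac{v-\mu\cdot x}{H},\qquad f_j(x)=\frac{v\,\rho_j\cdot x-c\,\mu\cdot x}{H\,\rho_j\cdot x+L_j\,\mu\cdot x}\quad(1\le j\le d),\qquad f=\max_{0\le j\le d}f_j .$$
Set $G=P$ where $P\ge1$, and $G=\max\{P,f,1/m\}$ elsewhere. The *loss* is
$$\ell_n(x)=\min\{\Lambda,\log(mG(x))\}.$$

We have $-1\le f_j\le1/H$ for $0\le j\le d$. Hence the two formulas for $G$ agree where $P=1$, and $\ell_n:\mathbb R^K\to[0,\Lambda]$ is Lipschitz. The function $\ell_n$ is $\mathcal F_n$-measurable, although the agent does not know it.

**Definition 4.2 (Target).** A point $y$ is a *target* if $P(y)\le0$, $\mu\cdot y\ge v$, and $v\,\rho_j\cdot y\le c\,\mu\cdot y$ for all $j$.

The set of targets does not depend on the slacks, so it is the same at every step.

**Lemma 4.1 (Durations reveal the loss).** *Condition on $\mathcal F_n$ and on $X_n=x$ with $P(x)<1$. With probability at least $1-2(d+1)me^{-2\Lambda}$,*
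$$1-\eta\le\tau\max\{f(x),1/m\}\le1+2\eta .$$
*On this event, $|\hat\ell_n-\ell_n(X_n)|\le2\eta$.*

The proof is in Appendix A.1. When no trial is run, $\hat\ell_n=\ell_n(X_n)$.

**Lemma 4.2 (Growth along rays).** *For every target $y$ and almost every $x\in\mathbb R^K$,*
$$\frac c2\,\mathbf 1\{0<\ell_n(x)<\Lambda\}\ \le\ \nabla\ell_n(x)\cdot(x-y)\ \le\ \frac{2m}\kappa .$$

The proof is in Appendix A.2.

**Lemma 4.3 (Properties of the score).** *Let $Z$ and $U$ be standard Gaussian vectors in $\mathbb R^K$.*

*(a) Let $\ell$ be bounded and Lipschitz, let $A\succ0$, and let $\bar x,y\in\mathbb R^K$. With $X=\bar x+\sigma A^{-1/2}Z$ and $w=A^{1/2}(y-\bar x)$,*
$$\mathbb E[\ell(X)S(Z,w)]=\mathbb E\big[(1+\sigma Z\cdot w)\,\nabla\ell(X)\cdot(X-y)\big].$$

*(b) If $|z|^2\le K\Lambda$ and $0\le\theta\le\beta\Lambda$, then $\log\mathbb E\,e^{\theta S(z,U)}\le K/N$.*

The proof is in Appendix A.3. Think of $e^{-Q_n(y)}$ as the weight of $y$. Part (a) and Lemma 4.2 show that steps with positive loss tend to raise the weight of every target. Part (b) shows that the total weight barely grows. This limits the number of such steps, and the remaining steps produce long trials.

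**Lemma 4.4 (Attainable levels are sustained).** *Let $T\ge N$ and $0<v\le r^*-1/T$. From any initial slacks, an uninterrupted Search$(v)$ lasts at least $T$ rounds with probability at least $1-1/T$.*

The proof is in Appendix A.4.

**Theorem 4.5 (Regret of SOAK).** *There is an absolute constant $C$ such that, on every instance and for every $T\ge1$,*
$$R_T\le\frac{CK^{5/2}\sqrt T}{c^3}\,\log^9\frac{2KdT}{c}.$$

*Proof.* Let $B(T)=K^{5/2}c^{-3}\Lambda^9\sqrt T$, with $\Lambda$ evaluated at $T$. We show that every epoch $T$ satisfies
$$R_t\le\tfrac65R_T+B(T)\qquad\text{for }T<t\le2T. \tag{2}$$
If $T<N$, then $R_t\le2T\le2\sqrt{NT}\le B(T)$. If $r^*<2/T$, then $R_t\le4\le B(T)$. Assume now that $T\ge N$ and $r^*\ge2/T$.

*Shortfall of a search.* Over any initial segment of a trial, the sum of $v$ minus the reward is at most $(H/c+1)+(H+1)\le4H/c$. Over any initial segment of a search, it is therefore at most
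$$\frac{4NH}{c}\le26K^{5/2}c^{-3}\Lambda^{15/2}\sqrt T, \tag{3}$$
where we used $m\le5T/N$. This holds on every sample path and at every level.

*An attainable level exists.* Let $p\in\mathbb R^K$ count the actual pulls of each arm through round $T$, and let $\xi=\sqrt{T\Lambda}$. By Azuma–Hoeffding and feasibility, with probability at least $1-(d+1)e^{-2\Lambda}\ge1-1/T$,
$$F(T)\le\mu\cdot p+\xi,\qquad \rho_j\cdot p\le cT+\xi\quad\text{for all }j.$$
On this event, $p/(T+\xi/c)$ is feasible for the LP. Hence $F(T)\le Tr^*+2\xi/c$, which gives $b\le r^*-2/T$.

Since $(4/5)^{\lfloor\Lambda\rfloor}\le1/T$, there is a first index $q$ with $v_q\le r^*-1/T$. We have $q\ge1$ because $v_0=1$. By minimality, $(4/5)^{q-1}>r^*-b-1/T$. Thus
$$T(r^*-v_q)\le\frac{T(r^*-b)}5+1\le\frac{Tr^*-F(T)}5+\frac\xi c+1. \tag{4}$$

*Regret of the epoch.* The index $q$ is determined before the epoch starts. If Search$(v_q)$ is reached, Lemma 4.4 shows that it covers the rest of the epoch with conditional probability at least $1-1/T$.

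So, outside an event of probability at most $2/T$, every round of the epoch belongs to one of at most $\Lambda+1$ searches with level at least $v_q$. The realized regret in rounds $T+1,\dots,t$ is then at most the right side of (4) plus $4(\Lambda+1)NH/c$. On the exceptional event, this regret is at most $T$, while $Tr^*-F(T)\ge-T$. Taking expectations gives
$$R_t-R_T\le\frac{R_T}5+\frac\xi c+4+\frac{4(\Lambda+1)NH}{c}.$$
By (3), this implies (2).

Finally, $B(2T)\ge\sqrt2\,B(T)$ and $\frac65\cdot5+1=7<5\sqrt2$. Induction gives $R_T\le5B(T)$ at all powers of two. Then (2) gives $R_t\le7B(t)$ for all $t$. ∎

**Remark 1 (Why the logarithm is used).** Large hidden slack makes $f_j$ small, and so weakens the evidence against an infeasible mixture. Taking the logarithm removes this unknown scale. The lower bound $c/2$ in Lemma 4.2 holds however much slack has accumulated.

### 4.2 Lower Bounds

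In both constructions, non-null arms have positive deterministic rewards. The agent can therefore tell which of its pulls were skipped.

**Theorem 4.6 (The price of hidden costs).** *Let $K\ge4$ be even, $d=K/2+1$ and $c=1/2$. There is $T_0(K)$ such that, for every $T\ge T_0(K)$ and every policy that observes only rewards, some instance has*
$$R_T\ge\frac{K\sqrt T}{320}.$$
*The policy may know $T$.*

The proof is in Appendix A.5. In the construction, $K/2$ resources force the agent to interleave $K/2$ groups of arms. Skips then reveal little more than the combined effect of all groups on the remaining resource.

**Theorem 4.7 (Hidden total budgets force linear regret).** *Suppose instead that the whole budget $cT$ is available initially, and that a round is skipped when less than one unit remains. Let $K=2$, $d=1$, $c=1/2$, and let $T\ge4$ be even. Every policy that observes only rewards has $R_T\ge T/8$ on some instance.*

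The proof is in Appendix A.6.

**Remark 2 (Scope of the bounds).** Theorems 4.5 and 4.6 determine the worst-case dependence on $T$ up to logarithms. They show that the $\sqrt K$ dependence available with observed costs is lost. They do not determine the exponent of $K$, which lies between $1$ and $5/2$.

## 5 Concluding Remarks

An anytime constraint permits fewer policies than a total budget. When costs are hidden, however, it is the easier constraint to learn under, because overspending shows up in the rewards while there is still time to recover. SOAK uses this signal to obtain $\tilde O(\sqrt T)$ regret without identifying any resource.

Our parameters were chosen to simplify the proof, and we make no claim about practical performance. Open questions include the optimal dependence on $K$ and $c$, and whether $\tilde O(\sqrt{KT})$ is attainable from rewards alone when $d=1$.

## Appendix

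### A.1 Proof of Lemma 4.1

Count time from the end of the rest. For the analysis, continue requesting from $x$ for all $m$ rounds. Let $\nu(s)$ be the number of rounds among the first $s$ that are not skipped.

Put $\xi=\sqrt{m\Lambda}$, so that $\xi+1\le\eta H\le\eta L_j$. By Azuma–Hoeffding, with the stated probability, the following hold for all $s\le m$:

- The cumulative reward is within $\xi$ of $\nu(s)\,\mu\cdot x$.
- The cumulative cost in each resource $j$ is within $\xi$ of $\nu(s)\,\rho_j\cdot x$.

For $a>0$, define
$$\nu_a(s)=\min\Big\{s,\ \min_{j:\,\rho_j\cdot x>0}\frac{aL_j+cs}{\rho_j\cdot x}\Big\}.$$
We claim that
$$\nu_{1-\eta}(s)\le\nu(s)\le\nu_{1+\eta}(s). \tag{5}$$
Feasibility gives $\nu(s)\rho_j\cdot x\le L_j+cs+\xi$, which proves the upper bound. The lower bound is immediate if no skip has occurred.

Otherwise, let $s'\le s$ be the last skipped round. Some resource $j$ has slack below $1$ after that round, so
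$$\nu(s')\,\rho_j\cdot x>L_j+cs'-1-\xi\ge(1-\eta)L_j+cs' .$$
Since $\nu(s')\le s'$, this forces $\rho_j\cdot x>c$. As $\nu(s)=\nu(s')+s-s'$, we obtain $\nu(s)\rho_j\cdot x\ge(1-\eta)L_j+cs$. This proves (5).

Rearranging each term of the minimum shows that
$$vs-(\mu\cdot x)\,\nu_a(s)\ge aH\iff sf(x)\ge a. \tag{6}$$
Resources with $\rho_j\cdot x=0$ have $f_j(x)<0$ and do not affect this equivalence.

If the reward after $s$ rounds is at most $vs-H$, then (5) and (6) with $a=1-\eta$ give $sf(x)\ge1-\eta$. Conversely, if $sf(x)\ge1+\eta$, then (5) and (6) with $a=1+\eta$ show that the reward is at most $vs-H$.

Let $\tau_0=1/\max\{f(x),1/m\}$. The first implication gives $\tau\ge(1-\eta)\tau_0$. If $\tau_0=m$, then $\tau\le\tau_0$. Otherwise $\tau_0=1/f(x)\ge H\ge1/\eta$, and the second implication gives $\tau\le(1+\eta)\tau_0+1\le(1+2\eta)\tau_0$.

Thus $|\log(\tau/\tau_0)|\le2\eta$. Taking the maximum with $P(x)$ and capping the logarithm at $\Lambda$ cannot increase this error. ∎

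### A.2 Proof of Lemma 4.2

The gradient vanishes almost everywhere on $\{\ell_n=0\}\cup\{\ell_n=\Lambda\}$. At almost every other point, $\nabla\ell_n(x)=\nabla\log g(x)$, where $g$ is one of the functions $2-x_i/\kappa$ or $f_j$, and $g(x)=G(x)>1/m$. Since $y$ is a target, $g(y)\le0$.

If $g$ is a penalty term or $f_0$, it is affine and $g(y)\ge-1/\kappa$. Hence
$$\nabla\log g(x)\cdot(x-y)=1-\frac{g(y)}{g(x)}\in\Big[1,\ 1+\frac m\kappa\Big].$$

Otherwise $g=f_j$ for some $j\ge1$, and $P(x)\le1$. Let $J(x)=H\rho_j\cdot x+L_j\mu\cdot x$ be its denominator. The numerator and denominator are both linear, so
$$\nabla\log g(x)\cdot(x-y)=\frac{J(y)}{J(x)}\Big(1-\frac{g(y)}{g(x)}\Big).$$
The second factor lies in $[1,1+m]$. The first is at most $1/\kappa$, because $J$ has nonnegative coefficients and $x_i\ge\kappa\ge\kappa y_i$.

For the lower bound, $g(x)>0$ implies $\mu\cdot x<v/c$. Together with $H\le vL_j$, this gives $J(x)\le2vL_j/c$. Also $J(y)\ge L_j\,\mu\cdot y\ge vL_j$. The first factor is therefore at least $c/2$. ∎

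### A.3 Proof of Lemma 4.3

**(a)** Put $g(z)=\ell(\bar x+\sigma A^{-1/2}z)$ and $V(z)=(1+\sigma z\cdot w)(z-w/\sigma)$. The right side of the claim is $\mathbb E[\nabla g(Z)\cdot V(Z)]$. By Gaussian integration by parts, this equals $\mathbb E[g(Z)(Z\cdot V(Z)-\operatorname{div}V(Z))]$. Since
$$\operatorname{div}V(z)=K(1+\sigma z\cdot w)+\sigma z\cdot w-|w|^2,$$
we have $z\cdot V(z)-\operatorname{div}V(z)=S(z,w)$, as required.

**(b)** Expanding the score gives
$$S(z,w)=a\cdot w+w^\top Mw-\operatorname{tr}M,\qquad M=I-zz^\top,\qquad a=\big(\sigma(|z|^2-K-1)-1/\sigma\big)z .$$
The hypotheses imply $\theta\|M\|_{\rm op}\le1/4$, $\|M\|_F^2\le2K^2\Lambda^2$ and $|a|^2\le4K^2\Lambda^3$. Using $-\log(1-u)-u\le u^2$ for $|u|\le1/2$, we get
$$\begin{aligned}\log\mathbb Ee^{\theta S(z,U)}&=-\theta\operatorname{tr}M-\tfrac12\log\det(I-2\theta M)+\tfrac12\theta^2a^\top(I-2\theta M)^{-1}a\\&\le\theta^2\big(2\|M\|_F^2+|a|^2\big)\le8\beta^2K^2\Lambda^5\le\frac{32K}{\Lambda N}\le\frac KN.\qquad∎\end{aligned}$$

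### A.4 Proof of Lemma 4.4

**A simplex of targets.** Let $x^*$ solve the LP. Put
$$y^0=(1-3(K+1)\kappa)x^*+3\kappa\mathbf 1,\qquad y^i=y^0+\kappa e_i\quad(1\le i\le K).$$
All $K+1$ weights of each point are at least $2\kappa$, so $P(y^i)\le0$. Moreover, $\|y^i-x^*\|_1\le10K\kappa=c/(2T)$. Hence
$$\mu\cdot y^i\ge v+\frac1{2T},\qquad v\,\rho_j\cdot y^i\le cv\Big(1+\frac1{2T}\Big)\le c\,\mu\cdot y^i .$$
Thus $y^0,\dots,y^K$ are targets. Write $w_n^i=w_n(y^i)$ and $D_n=\max_i|w_n^i|$. Note that $D_1\le1$.

**Concentration.** Define the events
$$\mathcal D_n=\{D_n^2\le K\Lambda\},\qquad \mathcal E_n=\{|Z_n|^2\le K\Lambda,\ \ |\sigma Z_n\cdot w_n^i|\le\tfrac12\text{ for all }i\}.$$
The event $\mathcal D_n$ is $\mathcal F_n$-measurable. On it, each $\sigma Z_n\cdot w_n^i$ is conditionally Gaussian with variance at most $1/\Lambda$. Gaussian tail bounds give $\Pr(\mathcal E_n^c\mid\mathcal F_n)\le6Ke^{-\Lambda/8}$ on $\mathcal D_n$. On $\mathcal D_n\cap\mathcal E_n$,
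$$|S(Z_n,w_n^i)|\le\tfrac32\big(K\Lambda+\tfrac12K\Lambda^2\big)+K\Lambda+\tfrac12\le K\Lambda^2. \tag{7}$$

Let $\chi_n=\mathbf 1\{0<\ell_n(X_n)<\Lambda\}$, and put
$$\zeta_n^i=\mathbf 1_{\mathcal D_n\cap\mathcal E_n}\Big(\ell_n(X_n)S(Z_n,w_n^i)-\frac c4\chi_n\Big).$$
Apply Lemma 4.3(a) conditionally on $\mathcal F_n$, on the event $\mathcal D_n$. By Lemma 4.2, the integrand on its right side is at least $c\chi_n/4$ on $\mathcal E_n$. The integrands on both sides have polynomial $L^2$ norms, by $\ell_n\le\Lambda$ and the upper bound in Lemma 4.2. By Cauchy–Schwarz, their contributions from $\mathcal E_n^c$ are at most a polynomial times $e^{-\Lambda/16}$ in absolute value. Therefore
$$\mathbb E[\zeta_n^i\mid\mathcal F_n]\ge-1/N .$$
Also $|\zeta_n^i|\le2K\Lambda^3$. By Azuma–Hoeffding, except with probability $(K+1)Ne^{-\Lambda/2}$,
$$\beta\sum_{k\le n}\zeta_k^i\ge-\beta\big(1+2K\Lambda^3\sqrt{N\Lambda}\big)\ge-6\sqrt{K\Lambda}\qquad\text{for all }i\text{ and }n\le N. \tag{8}$$

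We work on the event that (8) holds, that every trial satisfies the conclusion of Lemma 4.1, and that $\mathcal E_n$ holds for every $n\le N$ for which $\mathcal D_n$ holds. Its complement has probability at most a polynomial times $e^{-\Lambda/8}$, which is at most $1/T$.

**The invariant.** Let $Y_n=\sum_{k\le n}\chi_k$. We prove by induction that
$$D_{n+1}^2+\beta cY_n\le K\Lambda\qquad(0\le n\le N). \tag{9}$$
The case $n=0$ is clear. For $n\ge1$, the induction hypothesis gives $\mathcal D_k\cap\mathcal E_k$ for all $k\le n$.

By (7), replacing the values $\ell_k(X_k)$ by $\hat\ell_k$ changes the accumulated update at $y^i$ by at most $2\eta\beta NK\Lambda^2=4K$. The initial quadratic and the terms $|y^i|^2/(2N)$ contribute at most $1$ in total. So (8) gives
$$Q_{n+1}(y^i)\le1+4K+6\sqrt{K\Lambda}-\frac{\beta c}4Y_n. \tag{10}$$

Let $W_k=(2\pi)^{-K/2}\int e^{-Q_k(y)}\,dy$, so that $W_1=1$. Under the density proportional to $e^{-Q_k}$, the vector $w_k(y)$ is standard Gaussian. The term $|y|^2/(2N)$ can only reduce the integral. Lemma 4.3(b), with $z=Z_k$ and $\theta=\beta\hat\ell_k$, thus gives $\log(W_{k+1}/W_k)\le K/N$. Hence $\log W_{n+1}\le K$.

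Evaluating the Gaussian integral yields
$$\tfrac12|w_{n+1}^i|^2=Q_{n+1}(y^i)+\log W_{n+1}+\tfrac12\log\det A_{n+1}. \tag{11}$$
Next, $\kappa^2(A_{n+1})_{ii}=|w_{n+1}^i-w_{n+1}^0|^2\le4D_{n+1}^2$. We apply Hadamard's inequality, and then $\log u\le u^2/4$ at $u=D_{n+1}/\sqrt K$:
$$\tfrac12\log\det A_{n+1}\le K\log\frac{2D_{n+1}}\kappa\le\frac{D_{n+1}^2}4+K\log\frac{2\sqrt K}\kappa\le\frac{D_{n+1}^2}4+\frac{K\Lambda}8 .$$
Substitute this and (10) into (11), and maximize over $i$. Since $1+5K+6\sqrt{K\Lambda}\le K\Lambda/8$, we obtain (9).

**Duration of the search.** By (9), $Y_N\le K\Lambda/(\beta c)=N/2$. By (1),
$$|X_n-y^0|\le\sqrt N\,(D_n+\sigma|Z_n|)\le2\sqrt{NK\Lambda}.$$
So $mG(X_n)$ is polynomial, and $\ell_n(X_n)<\Lambda$ at every step.

At least $N/2$ steps therefore have $\ell_n(X_n)=0$. At such a step, both $P(X_n)$ and $f(X_n)$ are at most $1/m\le1/4$. A trial is run, and by Lemma 4.1 it lasts at least $(1-\eta)m\ge m/2$ rounds. The search lasts at least $Nm/4\ge T$ rounds. ∎

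### A.5 Proof of Theorem 4.6

We use Assouad's method. All asymptotics are for fixed $K$ as $T\to\infty$, uniformly over policies.

**The instances.** Let $k=K/2$ and $\varepsilon=k/(20\sqrt T)$, with $T$ large enough that $\varepsilon\le1/4$. The arms form $k$ groups $\{(g,+),(g,-)\}$, and every arm has reward $1$. Instances are indexed by $\theta\in\{+,-\}^k$. Call $(g,\theta_g)$ *good* and the other arm of group $g$ *bad*. The resources are as follows.

- Resource $0$ has Bernoulli costs, with mean $1/2$ for good arms and $1/2+\varepsilon$ for bad arms.
- Resource $g\in\{1,\dots,k\}$ has deterministic cost $1$ for group $g$, and $\frac12-\frac1{2(k-1)}$ for the other groups.

The uniform mixture of good arms is feasible, so $r^*=1$. Let $N_\bot(t)$ count null rounds, whether forced or requested. Then $R_T=\mathbb EN_\bot(T)$. Feasibility of resource $0$ gives
$$R_T\ge2\varepsilon\,\mathbb E[\text{number of bad pulls}]. \tag{12}$$
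We may assume $R_T\le\varepsilon T$ on every instance, since otherwise the theorem already holds.

Let $N_g(t)$ count pulls from group $g$, and let $n(t)=t-N_\bot(t)$. Then
$$L_g(t)=\frac{N_\bot(t)}2+\frac{n(t)-kN_g(t)}{2(k-1)}\ge0 .$$
Thus $N_g(t)\le n(t)/k+N_\bot(t)$ for every $g$. Summing this over the other groups gives a matching lower bound, so
$$|N_g(t)-n(t)/k|\le kN_\bot(t). \tag{13}$$

**Few rounds start with low slack.** Put $a=T^{0.35}$ and $\phi(L)=((a+1-L)_+)^2$. A non-null pull changes $L_0$ by $\pm1/2$, with nonpositive mean. Since $\phi$ is convex and nonincreasing, the expected change in $\phi(L_0)$ is nonnegative. It is at least $1/4$ when $L_0\le a$. A null round lowers $\phi(L_0)$ by at most $a+1$.

Since $\phi(L_0(T))\le\phi(L_0(0))$, the expected number of rounds starting with $L_0\le a$ is at most $(4a+5)R_T=O(T^{0.85})$. By Markov's inequality, with probability $1-o(1)$,
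$$N_\bot(T)\le T^{0.6},\quad\text{and at most }T^{0.9}\text{ rounds start with }L_0\le a. \tag{14}$$

**A transcript of the interaction.** Divide time into consecutive segments. A segment starting with $L_0\le a$ is *short* and has one round. Any other segment is *long* and has $M=\lceil T^{2/3}\rceil$ rounds, unless the horizon ends first.

Modify the process by ignoring resource $0$ in the skip rule during long segments. By Azuma–Hoeffding, the original and modified processes agree except with probability at most
$$T^2\exp\big(-2(a-1-\varepsilon M)^2/M\big)=o(1).$$
Equation (13) still holds in the modified process.

The *transcript* of this process records the policy's random seed and the total cost in resource $0$ of each segment except the last. All actions in a segment are determined by the preceding transcript. Indeed, rewards and the other costs are deterministic, and resource $0$ causes no skips inside a long segment.

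We stop the transcript, before recording a segment's cost, if that segment would bring the number of null rounds above $T^{0.6}$ or the number of short segments above $T^{0.9}$. By (14), this has probability $o(1)$ on every instance.

**Information in one segment.** Write $h(p,p')^2=\sum_u(\sqrt{p(u)}-\sqrt{p'(u)})^2$. The Hellinger distance $h$ is a metric, bounds total variation, and satisfies $h^2\le\chi^2$.

Let $B_{n,s}$ be the law of a sum of $n\ge1$ independent Bernoulli variables, of which $s$ have mean $1/2+\varepsilon$ and the others have mean $1/2$. We claim that
$$h(B_{n,s},B_{n,s'})^2\le\frac{11\varepsilon^2(s-s')^2}{n}. \tag{15}$$
By the triangle inequality, it suffices to take $s'=s+1$. The two sums then share $n-1$ summands, at least half of which have a common mean $p$. Keep those summands and the one that differs, leaving $n'\ge n/2$ summands. Removing the others can only increase $h$, by data processing.

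One law is now $\mathrm{Bin}(n',p)$. The likelihood ratio of the other at $u$ is $1\pm\varepsilon(u-n'p)/(n'p(1-p))$. Hence $\chi^2=\varepsilon^2/(n'p(1-p))\le11\varepsilon^2/n$, which proves (15).

**Neighboring instances.** Let $\theta$ and $\theta'$ differ only in group $g$. For large $T$, a recorded long segment contains at least $M/2$ non-null pulls. By (13), at most $M/k+2kT^{0.6}\le2M/k$ of them come from group $g$. By (15), the two conditional laws of its total cost satisfy $h^2\le88\varepsilon^2M/k^2$. For a short segment, $h^2\le11\varepsilon^2$.

For sequentially generated observations, $h^2$ is at most the supremum, over paths, of the sum of the conditional values of $h^2$. This follows by induction from the identity
$$h^2_{\rm joint}=h^2_{\rm first}+\sum_u\sqrt{p(u)p'(u)}\;h^2_{{\rm rest}\mid u},$$
where $p,p'$ are the laws of the first observation and $\sum_u\sqrt{p(u)p'(u)}\le1$. For every seed, the stopped transcripts therefore satisfy
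$$h^2\le\frac{88\varepsilon^2T}{k^2}+11\varepsilon^2T^{0.9}=0.22+o(1).$$
Consequently, the original action sequences under $\theta$ and $\theta'$ have total variation distance at most $0.47+o(1)$.

**Conclusion.** By (13) and (14), group $g$ is pulled at least $T/(2k)$ times with probability $1-o(1)$. Its more frequently pulled arm is bad under exactly one of $\theta$ and $\theta'$. The two expected numbers of bad pulls in group $g$ thus sum to at least
$$(0.53-o(1))\frac T{4k}\ge\frac T{8k}.$$
Average over $\theta$ and sum over $g$. Some instance has at least $T/16$ bad pulls in expectation. By (12), its regret is at least $\varepsilon T/8=K\sqrt T/320$. ∎

### A.6 Proof of Theorem 4.7

All outcomes are deterministic. Arm 1 has reward $1/2$ and cost $0$. Arm 2 has reward $1$, with cost $1/4$ in instance A and cost $1$ in instance B. The LP values are $1$ and $3/4$, respectively.

No round is skipped in A. If $n_1$ is the expected number of pulls of arm 1 in A, then the regret in A is at least $n_1/2$.

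Run the policy with the same seed in both instances. The runs agree until arm 2 has been pulled $T/2$ times, after which every round in B is skipped. The expected reward in B is therefore at most $T/2+n_1/2$, so its regret is at least $T/4-n_1/2$. The two regrets sum to at least $T/4$. ∎
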